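# Comparing the solutions selected by two iterative methods for the split common fixed point problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zong and Tang studied two algorithms for the split common fixed point problem of demicontractive mappings. Each treats one family of mappings cyclically and the other simultaneously. We ask how the two solutions obtained from the same initial point are related. Their distance is at most $\sqrt3$ times the distance from the initial point to the solution set. In the plane, without over-relaxation, the constant is $4/3$. Both constants are sharp for systems of linear inequalities. For strictly pseudocontractive mappings and equal weights, we also determine the worst-case order of this distance in terms of the step size and the number of mappings.

Our main theorem concerns the limit as a function of the initial point. Any two nonexpansive retractions of $\mathbb R^n$ onto a closed convex set $\Omega$ can be approximated, uniformly on a given compact set, by the two limit mappings of a single multiple-set split feasibility problem in $\mathbb R^{3n+2}$ with solution set $\Omega$ and sufficiently many sets. To prove this, we show that every nonexpansive mapping of $\mathbb R^n$ is a locally uniform limit of products of projections onto half-spaces of $\mathbb R^{3n+2}$ that contain its fixed points.

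**Keywords:** Split common fixed point problem, demicontractive mappings, cyclic and simultaneous methods, nonexpansive retractions, products of projections.

**2020 MSC:** 47H09, 47J25, 90C25.

## 1. Introduction

Constraints in inverse problems are often imposed partly on an unknown and partly on its image under a linear operator. Censor and Elfving [7] modeled this situation by the split feasibility problem, and Censor and Segal [9] extended the model to fixed point constraints. Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $U_1,\dots,U_t$ and $T_1,\dots,T_r$ be self-mappings of $H_1$ and $H_2$, respectively. The split common fixed point problem (SCFPP) asks for a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^t\operatorname{Fix}(U_i):\ Ax\in\bigcap_{j=1}^r\operatorname{Fix}(T_j)\Big\}.\tag{1.1}$$

When $U_i=P_{C_i}$ and $T_j=P_{Q_j}$ are metric projections, this is the multiple-set split feasibility problem (MSSFP) of [8].

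Moudafi [11] treated one pair of demicontractive mappings. Cyclic methods for finite families were analyzed by Wang and Xu [17] and Wang and Cui [16], and simultaneous steps were used by Tang, Peng and Liu [15]. Zong and Tang [18] proved weak convergence, without continuity assumptions, of two mixed methods. With constant parameters, these are

$$u_k=x_k+\gamma A^*\sum_{j=1}^r\eta_j(T_j-I)Ax_k,\qquad x_{k+1}=u_k+\alpha(U_{[k]_t}-I)u_k\tag{I}$$

and

$$u_k=x_k+\gamma A^*(T_{[k]_r}-I)Ax_k,\qquad x_{k+1}=u_k+\alpha\sum_{i=1}^tw_i(U_i-I)u_k.\tag{II}$$

Here $[k]_m=(k\bmod m)+1$, and each family of weights is positive with sum one. Algorithm (II) arises from (I) by exchanging the cyclic and simultaneous roles.

In [18] the methods are compared by iteration counts and running time. However, they need not be computing the same point. Write $\mathcal R_1x_0$ and $\mathcal R_2x_0$ for the weak limits of (I) and (II). *How much can the exchange alter the solution, and which pairs $(\mathcal R_1,\mathcal R_2)$ can occur?*

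If $\Omega$ is affine, both limits equal $P_\Omega x_0$ (see [4, Chapter 5]). The question therefore does not arise in comparisons for subspaces such as [14]. In general, Fejér monotonicity [3] puts both limits within $d(x_0)=\operatorname{dist}(x_0,\Omega)$ of $P_\Omega x_0$, so their distance is at most $2d(x_0)$. We know of no better general estimate, and of no description of the possible limit mappings even for ordinary cyclic projections.

This paper makes three contributions. They are stated using the normalized step size $\theta\in(0,2)$ of (2.2), for which $\theta\le1$ means that there is no over-relaxation.

(i) We prove that $\|\mathcal R_1x_0-\mathcal R_2x_0\|\le\sqrt3\,d(x_0)$, with $4/3$ in place of $\sqrt3$ when $H_1=\mathbb R^2$ and $\theta\le1$. Neither constant can be lowered.

(ii) For strictly pseudocontractive mappings and equal weights, we prove the further bound $4\theta(t+r)d(x_0)$. The resulting order $\min\{1,\theta(t+r)\}$ is optimal for $\theta\le1$ and $t+r\ge3$. For general demicontractive mappings, small steps do not improve on $\sqrt3$.

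(iii) For the MSSFP with arbitrarily many sets and $2n+2$ auxiliary dimensions, the pairs of mappings on $\mathbb R^n$ that can be approximated by $(\mathcal R_1,\mathcal R_2)$ are exactly the pairs of nonexpansive retractions onto $\Omega$. For $n\ge3$ and $\theta\le1$, at least $n$ auxiliary dimensions are needed in general.

## 2. Preliminaries

A half-space is a nonempty set $\{x:\langle a,x\rangle\le b\}$. We allow $a=0$, so the whole space counts as a half-space. A retraction onto $\Omega$ is a mapping into $\Omega$ that fixes every point of $\Omega$. Equal weights means $w_i=1/t$ and $\eta_j=1/r$.

**Definition 2.1.** Let $\kappa<1$. A mapping $T:H\to H$ is *$\kappa$-strictly pseudocontractive* if

$$\langle(I-T)x-(I-T)y,x-y\rangle\ge\tfrac{1-\kappa}2\|(I-T)x-(I-T)y\|^2\tag{2.1}$$

for all $x,y\in H$. It is *$\kappa$-demicontractive* if $\operatorname{Fix}(T)\neq\emptyset$ and (2.1) holds for $x\in H$ and $y\in\operatorname{Fix}(T)$. It is *directed* if it is $(-1)$-demicontractive.

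Throughout, the $U_i$ are $\beta$-demicontractive, the $T_j$ are $\mu$-demicontractive, and all $I-U_i$ and $I-T_j$ are demiclosed at zero. The set $\Omega$ is then closed and convex. We assume that $\Omega\ne\emptyset$, that $\alpha,\gamma>0$, and that

$$\theta:=\max\Big\{\frac{2\alpha}{1-\beta},\frac{2\gamma\|A\|^2}{1-\mu}\Big\}<2.\tag{2.2}$$

Projections are $(-1)$-strictly pseudocontractive, so for an MSSFP we take $\theta=\max\{\alpha,\gamma\|A\|^2\}$. We shall often use the identity

$$\|(1-s)x+sz\|^2+s(1-s)\|x-z\|^2=(1-s)\|x\|^2+s\|z\|^2.\tag{2.3}$$

Put $g_i=\alpha(I-U_i)$, $h_j=\gamma A^*(I-T_j)A$, $\bar g=\sum w_ig_i$ and $\bar h=\sum\eta_jh_j$. Every half-step of (I) or (II) has the form $x\mapsto x-f(x)$, where $f$ is one of these mappings.

**Lemma 2.2.** *Let $f$ be as above, $x\in H_1$, $y\in\Omega$ and $\delta=f(x)-f(y)$. Then*

$$\langle\delta,x-y\rangle\ge\frac1\theta\|\delta\|^2,\qquad\|x-y-\delta\|^2\le\|x-y\|^2-\frac{2-\theta}{\theta}\|\delta\|^2.\tag{2.4}$$

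*If $\theta\le1$, then $\|x-y-s\delta\|$ is nonincreasing in $s\in[0,1]$. If the $U_i$ and $T_j$ are strictly pseudocontractive with constants $\beta$ and $\mu$, these assertions hold for every $y\in H_1$.*

*Proof.* For $g_i$ and $h_j$, the first inequality follows from (2.1) and $\|A^*v\|\le\|A\|\|v\|$. It passes to averages by convexity of the squared norm. The other assertions follow by expanding the square. □

**Lemma 2.3** ([18, Theorems 3.2 and 3.6])**.** *The sequences generated by (I) and (II) converge weakly to points of $\Omega$.*

In [18] the constants $\beta,\mu$ are nonnegative. The general case reduces to $\beta=\mu=0$ on multiplying $I-U_i$ by $1-\beta$ and $I-T_j$ by $1-\mu$, and dividing $\alpha$ and $\gamma$ by the same factors.

By Lemma 2.2 and weak lower semicontinuity of the norm, the limit $z$ of either algorithm satisfies

$$\|z-p\|\le\|x_k-p\|\qquad(p\in\Omega,\ k\ge0).\tag{2.5}$$

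For the same reasons, the limit mappings of an MSSFP are nonexpansive retractions onto $\Omega$.

## 3. The solutions selected by the iterative algorithms

We begin with the bounds that hold for all demicontractive mappings.

**Theorem 3.1.** *For every $x_0\in H_1$,*

$$\|\mathcal R_1x_0-\mathcal R_2x_0\|\le\sqrt3\,d(x_0).$$

*If $H_1=\mathbb R^2$ and $\theta\le1$, then $\sqrt3$ can be replaced by $4/3$.*

*Proof.* The case $x_0\in\Omega$ is trivial. Otherwise, translate and scale so that $P_\Omega x_0=0$ and $\|x_0\|=1$. Let $z,z'$ be the limits and put $L=\|z-z'\|$. By (2.5),

$$\|z\|\le1,\qquad\|z'\|\le1,\qquad L\le\|x_0-z\|,\qquad L\le\|x_0-z'\|.$$

With $m=(z+z')/2$, identity (2.3) gives

$$\tfrac34L^2\le\|x_0-m\|^2\le(1+\|m\|)^2,\qquad\tfrac14L^2\le1-\|m\|^2.$$

The first estimate yields $L^2\le3$ when $\|m\|\le1/2$, and the second does so when $\|m\|\ge1/2$.

Now let $H_1=\mathbb R^2$ and $\theta\le1$, and suppose that $L>4/3$. Put $a=\|z\|$ and $b=\|z'\|$, which are both positive. We claim that

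$$\text{if the line }\mathbb Rz'\text{ meets }[x_0,z],\text{ then }a+b\le\|x_0-z'\|.\tag{3.1}$$

The polygonal path through the half-steps leading to $z$, with $z$ added, is connected. It therefore meets the line at some point $cz'$. By Lemma 2.2, the distances to $0$ and to $z'$ are nonincreasing along the path. Hence

$$a\le|c|b\le1,\qquad L\le|1-c|b\le\|x_0-z'\|.$$

If $c\ge0$, then $L\le\max\{b,cb\}\le1$, which is false. Thus $c<0$ and $|1-c|b\ge a+b$, proving (3.1). The claim also holds with $z$ and $z'$ exchanged.

Choose coordinates with $x_0=(0,1)$. Since $P_\Omega x_0=0$, we can write

$$z=a(\sin\varphi,-\cos\varphi),\qquad z'=b(\sin\psi,-\cos\psi),\qquad|\varphi|,|\psi|\le\pi/2.$$

The hypothesis of (3.1) is equivalent to $\sin\psi\,\sin(\varphi-\psi)\le0$. Up to symmetry there are two cases.

*Case 1: $0<\varphi\le\psi$.* Then (3.1) applies, and $16/9<L^2\le a^2+b^2-2ab\cos\psi$. It follows that $a^2,b^2>7/9$ and $\cos\psi<1/7$. This gives the contradiction

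$$\tfrac{28}9<(a+b)^2\le1+b^2+2b\cos\psi<\tfrac{16}7.$$

*Case 2: $\varphi\le0\le\psi$.* Both versions of (3.1) apply. Put $\sigma=a+b$ and $y=(bz+az')/\sigma$. Averaging $\sigma^2\le\|x_0-z\|^2$ and $\sigma^2\le\|x_0-z'\|^2$ with weights $b/\sigma$ and $a/\sigma$ gives

$$\sigma^2\le1+ab+2\|y\|.$$

By (2.3), $\|y\|^2=ab(1-L^2/\sigma^2)$. Set $v=\sqrt{\sigma^2-L^2}$. Since $ab\le\sigma^2/4$, we obtain $\frac34\sigma^2\le1+v$. Therefore

$$\tfrac34L^2\le1+v-\tfrac34v^2\le\tfrac43,$$

which contradicts $L>4/3$. □

**Remark 3.2.** The proof of the bound $\sqrt3$ uses only (2.5). It applies to any two sequences that start at $x_0$, are Fejér monotone with respect to $\Omega$, and converge weakly to points of $\Omega$. In particular, it covers the variable parameters allowed in [18].

**Theorem 3.3.** *Let the $U_i$ and $T_j$ be strictly pseudocontractive with constants $\beta$ and $\mu$, and let the weights be equal. Then*

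$$\|\mathcal R_1x_0-\mathcal R_2x_0\|\le4\theta(t+r)\,d(x_0).$$

*Proof.* By Theorem 3.1, we may assume that $2\theta(t+r)\le1$. We compare (I) with the fully simultaneous method

$$y_0=x_0,\qquad v_k=y_k-\bar h(y_k),\qquad y_{k+1}=v_k-\bar g(v_k).$$

Consider any cycle of $t$ iterations, numbered $0,\dots,t-1$ for convenience. Let $e$ and $e^+$ be the differences between the two sequences at its beginning and end. Then

$$e^+=e-\sum_{k=0}^{t-1}\big(\bar h(x_k)-\bar h(y_k)\big)-\frac1t\sum_{i=1}^t\sum_{k=0}^{t-1}\big(g_i(u_{i-1})-g_i(v_k)\big).$$

Write this as $e^+=e-\sum_lm_l\delta_l$, where $m_l\in\{1,1/t\}$ and $\sum_lm_l=2t$. Each $\delta_l$ is the difference of the values of one mapping at two points. Denote the difference of these points by $e+\xi_l$.

Let $\Sigma$ be the sum of the squared lengths of the $4t$ half-steps made by the two methods in this cycle. Since $\|\xi_l\|$ is at most the sum of those lengths, $\|\xi_l\|^2\le4t\Sigma$. By (2.4),

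$$-2\langle\delta_l,e\rangle\le-\tfrac2\theta\|\delta_l\|^2+2\langle\delta_l,\xi_l\rangle\le-\tfrac1\theta\|\delta_l\|^2+\theta\|\xi_l\|^2.$$

Also $\|\sum m_l\delta_l\|^2\le2t\sum m_l\|\delta_l\|^2$ and $2t\le1/\theta$. Consequently,

$$\|e^+\|^2\le\|e\|^2+8\theta t^2\Sigma.$$

By (2.4) and $\theta\le1$, the sum of $\Sigma$ over all cycles is at most $2\theta d(x_0)^2$. Thus $\|x_k-y_k\|\le4\theta t\,d(x_0)$ whenever $t$ divides $k$.

The same argument for (II) gives the bound $4\theta r\,d(x_0)$ whenever $r$ divides $k$. Add the two bounds and pass to weak limits along the multiples of $tr$. □

Comparing an under-relaxed cycle with the averaged dynamics is a known idea; see Baillon, Combettes and Cominetti [2]. Theorem 3.3 controls the limits themselves, with no dependence on the dimension or on regularity of the constraints.

We now turn to the construction of prescribed limits. The following theorem is the main step.

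**Theorem 3.4.** *Let $H=H_0\oplus E$ be an orthogonal sum and let $S\subset H_0$. Suppose that distinct points $x_1,\dots,x_N\in H_0$ and points $z_1,\dots,z_N\in H_0$ satisfy*

$$\|z_i-z_j\|\le\|x_i-x_j\|,\qquad\|z_i-p\|\le\|x_i-p\|\quad(p\in S).\tag{3.2}$$

*Assume that $\dim E\ge\min\{N,2\dim H_0+2\}$. Then there are finite products $W$ of projections onto half-spaces of $H$ containing $S$ for which $\max_i\|Wx_i-z_i\|$ is arbitrarily small.*

*Proof.* We construct a motion in which the velocity of each point makes an acute angle with the directions to all the other points and to $S$. The points can then be moved one at a time by projections.

*Step 1: the motion.* Fix $\varepsilon\in(0,1)$ and put

$$q_i=(1+\varepsilon^2)\|x_i\|^2-\|z_i\|^2,\qquad\phi_i=(1,x_i,z_i,q_i)\in\mathbb R\oplus H_0\oplus H_0\oplus\mathbb R.$$

Let $F$ be the span of the $\phi_i$. It is finite dimensional, and $\dim F\le\dim E$. For $s\in[0,1]$, define operators $G_s$ and $J$ on $F$ by the following formulas, in which $\phi=(a,x,z,q)$ and $\phi'=(a',x',z',q')$:

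$$\begin{aligned}\langle G_s\phi,\phi'\rangle&=s(1-s)\langle x-z,x'-z'\rangle+\varepsilon^2(1-s)\big(aa'+\langle x,x'\rangle\big)+\varepsilon^2\langle\phi,\phi'\rangle,\\ \langle J\phi,\phi'\rangle&=\tfrac12\big(\langle x,z'\rangle-\langle z,x'\rangle\big)+\tfrac14(aq'-qa').\end{aligned}$$

Then $G_s$ is symmetric and positive definite, and $J^*=-J$. Choose a linear map $V_0:F\to E$ with $V_0^*V_0=G_0$, and solve the linear differential equation

$$\dot V_s=V_sG_s^{-1}\big(\tfrac12\dot G_s+J\big),\qquad0\le s\le1.$$

Both $V_s^*V_s$ and $G_s$ solve

$$\dot X=\big(\tfrac12\dot G_s-J\big)G_s^{-1}X+XG_s^{-1}\big(\tfrac12\dot G_s+J\big),\qquad X(0)=G_0.$$

By uniqueness,

$$V_s^*V_s=G_s,\qquad V_s^*\dot V_s=\tfrac12\dot G_s+J.\tag{3.3}$$

Define

$$y_i(s)=(1-s)x_i+sz_i+V_s\phi_i.$$

The $\phi_i$ remain bounded as $\varepsilon\to0$. Hence (3.3) gives

$$\|y_i(0)-x_i\|+\|y_i(1)-z_i\|=O(\varepsilon).\tag{3.4}$$

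*Step 2: the angles.* By (3.3) and the polarized form of (2.3),

$$\langle y_i,y_j\rangle=(1-s)\big((1+\varepsilon^2)\langle x_i,x_j\rangle+\varepsilon^2\big)+s\langle z_i,z_j\rangle+\varepsilon^2\langle\phi_i,\phi_j\rangle.$$

The second identity in (3.3) gives

$$\langle\dot y_i,y_j\rangle-\langle y_i,\dot y_j\rangle=\langle z_i,x_j\rangle-\langle x_i,z_j\rangle+2\langle J\phi_i,\phi_j\rangle=\tfrac12(q_j-q_i).$$

Differentiating the first formula and adding the second, we obtain

$$2\langle\dot y_i,y_j\rangle=\langle z_i,z_j\rangle-(1+\varepsilon^2)\langle x_i,x_j\rangle-\varepsilon^2+\tfrac12(q_j-q_i).$$

In particular, $2\langle\dot y_i,y_i\rangle=-q_i-\varepsilon^2$. It follows that, for $p\in S$,

$$\begin{aligned}4\langle\dot y_i,y_j-y_i\rangle&=(1+\varepsilon^2)\|x_i-x_j\|^2-\|z_i-z_j\|^2,\\ 2\langle\dot y_i,p-y_i\rangle&=\|x_i-p\|^2-\|z_i-p\|^2+\varepsilon^2(1+\|x_i\|^2).\end{aligned}$$

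By (3.2), there is $c>0$ such that, throughout $[0,1]$,

$$\langle\dot y_i,y_j-y_i\rangle\ge c\quad(j\ne i),\qquad\langle\dot y_i,p-y_i\rangle\ge c\quad(p\in S).\tag{3.5}$$

*Step 3: the projections.* Let $b$ bound all the speeds $\|\dot y_i\|$. Divide $[0,1]$ into intervals of length $\tau$ with $2b^2\tau<c$. For one such interval $[s,s+\tau]$, put

$$D_i=\{v\in H:\langle y_i(s+\tau)-y_i(s),\,v-y_i(s+\tau)\rangle\ge0\}.$$

Then $P_{D_i}y_i(s)=y_i(s+\tau)$. If $v\in S$, or if $v\in\{y_j(s),y_j(s+\tau)\}$ with $j\ne i$, then (3.5) gives

$$\int_s^{s+\tau}\langle\dot y_i(\sigma),v-y_i(s+\tau)\rangle\,d\sigma\ge\tau(c-2b^2\tau)>0.$$

Hence $v\in D_i$. Thus $P_{D_i}$ advances the $i$th point while fixing $S$ and all the other points.

Apply $P_{D_1},\dots,P_{D_N}$ in turn on each successive interval. The resulting product $W$ satisfies $Wy_i(0)=y_i(1)$ for every $i$. Since $W$ is nonexpansive, (3.4) gives $\|Wx_i-z_i\|=O(\varepsilon)$. □

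**Corollary 3.5.** *Let $T:\mathbb R^n\to\mathbb R^n$ be nonexpansive, and regard $\mathbb R^n$ as a subspace of $\mathbb R^{3n+2}$. On each compact subset of $\mathbb R^n$, the mapping $T$ is a uniform limit of finite products of projections onto half-spaces of $\mathbb R^{3n+2}$ containing $\operatorname{Fix}(T)$.*

*Proof.* Apply Theorem 3.4 to a finite $\varepsilon$-net $\{x_i\}$ of the compact set, with $z_i=Tx_i$ and $S=\operatorname{Fix}(T)$. Since $W$ and $T$ are nonexpansive, the error on the whole set exceeds the error on the net by at most $2\varepsilon$. □

**Remark 3.6.** Interpolating squared distances linearly in a larger space is the leapfrog construction of discrete geometry; see Alexander [1] and Bezdek and Connelly [6]. It controls the sum $\langle\dot y_i,y_j-y_i\rangle+\langle\dot y_j,y_i-y_j\rangle$. The additional ingredient here is the rotation generated by $J$, which makes each summand positive while $S$ stays fixed.

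The closest results to Corollary 3.5 that we know are Oikhberg's study of products of linear orthogonal projections [13] and the density theorems of Murari, Furuya and Schönlieb [12] for scalar-valued 1-Lipschitz residual networks. A half-space projection is a residual layer $x\mapsto x-\max\{\langle a,x\rangle-b,0\}a$ with $\|a\|=1$. Corollary 3.5 therefore gives a vector-valued density theorem at fixed width.

The next lemma places two unrelated products inside one problem.

**Lemma 3.7.** *Let $\Omega=\Omega_1\cap\dots\cap\Omega_m\ne\emptyset$, where the $\Omega_l\subset H$ are closed and convex. Let $W_1,W_2$ be finite products of projections onto half-spaces containing $\Omega$. Fix $\alpha,\gamma\in(0,1]$ and $\varepsilon>0$. There is an MSSFP with $A=I$, $t=r$ and solution set $\Omega$ such that, with equal weights,*

$$\|\mathcal R_\nu x-p\|\le\|W_\nu x-p\|+\varepsilon d(x)\qquad(x\in H,\ p\in\Omega,\ \nu=1,2).$$

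*Each of its sets is a half-space or one of the $\Omega_l$.*

*Proof.* By adding identity factors, we may suppose that both products have $M$ factors. Fix an integer $n$ and put $L=Mn$. Let $C_1,\dots,C_L$ list the half-spaces of $W_1$ in order of application, each repeated $n$ times. Form $Q_1,\dots,Q_L$ from $W_2$ in the same way. Continue both lists with $\Omega_1,\dots,\Omega_m$, and then with copies of $H$ up to length $t$.

All the half-steps are nonexpansive, and none increases $d$. For a half-space $D\supset\Omega$,

$$\big(I+\alpha(P_D-I)\big)^n=P_D+(1-\alpha)^n(I-P_D),\qquad\|y-P_Dy\|\le d(y).$$

A simultaneous half-step moves $y$ by at most $(L+m)d(y)/t$. Consequently, Algorithm (I) started at $x$ satisfies

$$\|x_L-W_1x\|\le\Big(M(1-\alpha)^n+\frac{L(L+m)}t\Big)d(x).$$

The same estimate holds for (II), with $W_2$ and $\gamma$ in place of $W_1$ and $\alpha$. Choose first $n$ and then $t$ large, and apply (2.5) with $k=L$. □

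We can now prove the main result.

**Theorem 3.8.** *Let $H=H_0\oplus E$, where either $E$ is infinite dimensional, or $H_0=\mathbb R^n$ and $\dim E\ge2n+2$. Let $\Omega\subset H_0$ be nonempty, closed and convex, and fix $\alpha,\gamma\in(0,1]$. For mappings $R_1,R_2:H_0\to\Omega$, the following are equivalent.*

(a) *$R_1$ and $R_2$ are nonexpansive retractions onto $\Omega$.*

(b) *For every compact $K\subset H_0$ and every $\varepsilon>0$, there is an MSSFP in $H$ with $A=I$ and solution set $\Omega$ whose limit mappings, with equal weights, satisfy*

$$\|\mathcal R_1x-R_1x\|\le\varepsilon,\qquad\|\mathcal R_2x-R_2x\|\le\varepsilon\qquad(x\in K).$$

*If $H$ is finite dimensional and $\Omega$ is a polyhedron, all the sets in* (b) *can be taken to be half-spaces.*

*Proof.* Pointwise limits of nonexpansive mappings fixing $\Omega$ are nonexpansive and fix $\Omega$. Thus (b) implies (a).

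Assume (a), and choose a finite $\varepsilon/4$-net $\{x_i\}$ of $K$. For $\nu=1,2$, the points $z_i=R_\nu x_i$ satisfy (3.2) with $S=\Omega$. Theorem 3.4 gives products $W_\nu$ with $\|W_\nu x_i-R_\nu x_i\|\le\varepsilon/4$.

Apply Lemma 3.7 with a sufficiently small error and take $p=R_\nu x_i$. This gives one MSSFP with $\|\mathcal R_\nu x_i-R_\nu x_i\|\le\varepsilon/2$ for all $i$ and both values of $\nu$. Nonexpansiveness extends the estimate to $K$, with $\varepsilon$ in place of $\varepsilon/2$. In the polyhedral case, choose the $\Omega_l$ in Lemma 3.7 to be half-spaces. □

## 4. Examples

This section examines the sharpness of the preceding results. In the first four examples, $A=I$, the weights are equal, and $\alpha,\gamma\in(0,1]$.

**Example 4.1 (the constant $\sqrt3$).** In $\mathbb R^3$, let

$$x_0=(0,1,0),\qquad z=\big(-\tfrac{\sqrt3}2,-\tfrac12,0\big),\qquad z'=\big(\tfrac{\sqrt3}2,-\tfrac12,0\big),\qquad\Omega=\operatorname{conv}\{0,z,z'\}.$$

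Then $d(x_0)=1$ and $\|z-z'\|=\sqrt3$. The inequality $\|z-p\|^2\le\|x_0-p\|^2$ is affine in $p$ and holds at the three vertices, so it holds on $\Omega$. The same is true for $z'$.

Theorem 3.4 with $N=1$ needs only one auxiliary dimension. It gives products that send $x_0$ arbitrarily close to $z$ and to $z'$. By Lemma 3.7, there are MSSFPs consisting of half-spaces of $\mathbb R^3$ for which $\|\mathcal R_1x_0-\mathcal R_2x_0\|$ is arbitrarily close to $\sqrt3$.

**Example 4.2 (the constant $4/3$).** In $\mathbb R^2$, let

$$x_0=(0,1),\qquad z=\big(-\tfrac23,-\tfrac13\big),\qquad z'=\big(\tfrac23,-\tfrac13\big),\qquad\Omega=\operatorname{conv}\{0,z,z'\}.$$

Then $d(x_0)=1$, $\|z-z'\|=4/3$ and $\|x_0-z'\|=2\|z'\|$. Rotate $x_0$ counterclockwise about $z'$ until it reaches $-z'$, and then counterclockwise about $0$ until it reaches $z$. During each rotation, the line through the center and the moving point supports $\Omega$, and the point moves toward the side containing $\Omega$.

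We use the classical approximation of a rotation by projections, as in [10]. Divide a rotation of angle $\psi$ into $n$ equal parts and project successively onto the corresponding supporting half-planes. This produces the required angle and multiplies the radius by $\cos^n(\psi/n)$, which tends to $1$.

Hence products of projections onto half-planes containing $\Omega$ send $x_0$ arbitrarily close to $z$, and by symmetry also to $z'$. Lemma 3.7 shows that $4/3$ is sharp.

**Example 4.3 (the order in Theorem 3.3).** Fix $t,r$ with $t+r\ge3$, and let $\alpha=\gamma=\theta\le1$. Let $\Gamma$ be the supremum of $\|\mathcal R_1x-\mathcal R_2x\|/d(x)$ over planar MSSFPs with these numbers of half-planes and over $x\notin\Omega$. We show that

$$\Gamma\ge\tfrac1{648}\min\{1,\theta(t+r)\}.\tag{4.1}$$

Suppose that $t\ge r$; otherwise exchange the two families in the construction. Choose unit vectors $a_1,a_2$ with $\langle a_1,a_2\rangle=1/2$, and let $P_i$ be the projection onto $D_i=\{x:\langle a_i,x\rangle\le0\}$. The outer family consists of a block of $\lfloor t/2\rfloor$ copies of $D_1$ and a block of as many copies of $D_2$, in either order. All remaining sets are $\mathbb R^2$. Put

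$$\omega=1-(1-\theta)^{\lfloor t/2\rfloor},\qquad B_i=I+\omega(P_i-I).$$

For the two orders, Algorithm (I) has the limit mappings $R=\lim(B_1B_2)^k$ and $R'=\lim(B_2B_1)^k$. They satisfy $R'=RB_1$ and $R=R'B_2$. Algorithm (II) is the same for both orders, so $\|Rx-R'x\|\le2\Gamma d(x)$ for every $x$.

Telescoping along $B_1^kx$ and $B_2^kx$, and using $\|B_i^nx-P_ix\|\le e^{-\omega n}d(x)$, we get

$$\|RP_1x-R'P_2x\|\le\big((4n+2)\Gamma+2e^{-\omega n}\big)d(x).$$

Take $x=a_1+a_2$, so that $d(x)=\sqrt3$. The orbit starting at $P_1x$ never leaves $D_1$. Hence $RP_1x=P_2P_1x=a_2/4-a_1/2$, and similarly $R'P_2x=a_1/4-a_2/2$. These points are $3/4$ apart.

With $n=\lceil3/\omega\rceil$, we obtain $18\Gamma/\omega\ge\sqrt3/4-2e^{-3}>1/3$. Since $\lfloor t/2\rfloor\ge(t+r)/6$, we also have $\omega\ge\frac1{12}\min\{1,\theta(t+r)\}$. This proves (4.1).

**Example 4.4 (Theorem 3.3 fails for directed mappings).** Take $x_0,z,z',\Omega$ from Example 4.1, and let $t=2$, $r=1$, $T_1=U_1=I$ and $U_2=U$. Apart from idle steps, (I) iterates $I+\alpha(U-I)$ and (II) iterates $I+\frac\alpha2(U-I)$.

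Fix a small $\varepsilon>0$ and put $\tilde z=(1-\varepsilon)z$. Checking the vertices shows that $\|\tilde z-p\|<\|x_0-p\|$ on $\Omega$. Let $e=(0,0,1)$ and set $Ux_0=x_0+\rho(e-x_0)$. This satisfies the directed inequality for $0<\rho\le1/2$.

The first move of (I) reaches $a=\bar a+\alpha\rho e$, where $\bar a=(1-\alpha\rho)x_0$. For $0\le s\le1-\varepsilon$, define

$$y(s)=(1-s)\bar a+s\tilde z+\sqrt{s(1-s)\|\bar a-\tilde z\|^2+(1-s)\alpha^2\rho^2}\;e.$$

By (2.3), $\|y(s)-p\|^2=(1-s)\|a-p\|^2+s\|\tilde z-p\|^2$ for $p\in\Omega$. For small $\rho$, the quantity $\langle\dot y,p-y\rangle$ therefore has a positive lower bound. On a sufficiently fine partition $\{s_k\}$, the values

$$Uy(s_k)=y(s_k)+\alpha^{-1}\big(y(s_{k+1})-y(s_k)\big)$$

satisfy the directed inequality and make (I) follow the curve.

Repeat the construction for (II), with $z'$ and $\alpha/2$ in place of $z$ and $\alpha$. The two curves are injective and disjoint: they start at different points, and afterward their first coordinates have opposite signs. At all remaining points put $U=P_\Omega$.

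Only finitely many values of $P_\Omega$ have been changed, all at points outside $\Omega$ and all with nonzero displacement. Thus $U$ is directed, $\operatorname{Fix}(U)=\Omega$, and $I-U$ is demiclosed at zero. By (2.5), the two limits lie within $O(\sqrt\varepsilon)$ of $z$ and $z'$. So $\sqrt3$ remains sharp for $t=2$ and $r=1$, however small the steps are.

**Example 4.5 (auxiliary dimensions are needed).** Let $n\ge3$, and let

$$\Omega=\{(a,v)\in\mathbb R\times\mathbb R^{n-1}:a\ge\|v\|\}.$$

This cone is self-dual. By Moreau's decomposition, $R=2P_\Omega-I$ is a nonexpansive retraction of $\mathbb R^n$ onto $\Omega$, and $R=-I$ on $-\Omega$.

Suppose that $R$ is the pointwise limit on $\mathbb R^n$ of limit mappings of (I) or (II), for MSSFPs in $\mathbb R^n\oplus E$ with solution set $\Omega$ and $\theta\le1$. The operators $A$ and the weights may be arbitrary. We show that $\dim E\ge n$. The argument is in the spirit of the obstruction to continuous contractions found by Belk and Connelly [5].

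We may assume that $E$ is finite dimensional. Choose $x_1,\dots,x_{n+1}$ on the boundary of $-\Omega$ so that any $n$ of them are linearly independent. This is possible because $n\ge3$.

For each approximating problem, run the algorithm from these points and interpolate the half-steps linearly. By Lemma 2.2, all mutual distances and all distances to points of $\Omega$ are nonincreasing. For a good approximation, the first path starts at $x_1$ and converges to a point near $-x_1$. At some time it is therefore orthogonal to $x_1$.

Take the positions of all the paths at that time, and pass to a convergent subsequence as the approximation improves. We obtain points $y_i$ with $\langle y_1,x_1\rangle=0$ and

$$\|y_i-y_j\|=\|x_i-x_j\|,\qquad\|x_i+p\|\le\|y_i-p\|\le\|x_i-p\|\quad(p\in\Omega).$$

Taking $p=0$ shows that $(y_i)$ and $(x_i)$ have the same Gram matrix.

Let $\bar y_i$ be the component of $y_i$ in $\mathbb R^n$. The inequalities and self-duality give $-x_i\pm\bar y_i\in\Omega$. Since $-x_i$ spans an extreme ray, $\bar y_i=c_ix_i$ for some scalars $c_i$, and $c_1=0$.

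The $x_i$ satisfy a linear relation $\sum b_ix_i=0$ that is unique up to scale and has all $b_i\ne0$. The $y_i$ satisfy the same relation, so $\sum b_ic_ix_i=0$. Hence the $c_i$ are all equal, and thus all zero. The $y_i$ therefore lie in $E$ and span an $n$-dimensional space.

## 5. Conclusion

Exchanging the cyclic and simultaneous steps can move the computed solution by almost $\sqrt3$ times the initial distance to the solution set, and never by more. For strictly pseudocontractive mappings with equal weights, the two solutions are close when $\theta(t+r)$ is small. With many sets and enough auxiliary dimensions, the two limit mappings of one feasibility problem can approximate any prescribed pair of nonexpansive retractions.

Two questions are not settled here. For $n\ge3$, the least number of auxiliary dimensions that suffices in Theorem 3.8 lies between $n$ and $2n+2$, but we have not found its exact value. We have also not determined the best planar constant for $1<\theta<2$.
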